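# The Unspent Risk of Automatically Adaptive Conformal Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-control procedure should keep its expected loss below the target, and it should also come close to the target, since unspent risk is paid for in larger prediction sets. Blot et al. (2025) prove the first property for automatically adaptive conformal risk control (AA-CRC). They expect the second to follow as it does for coverage, where the error is $O(d/n)$ for $d$ features and $n$ calibration points. We show that it does not, and we determine the true worst case. For an intercept, $p$ further features and losses of Hölder smoothness $\beta$, the unspent risk has exact order $n^{-2\beta/(2\beta+p)}$. This is a nonparametric rate, although the fit is parametric. The best ridge penalty gives an error of exact order $n^{-(p+2)\beta/((p+2)\beta+p)}$, and no convex regularizer reaches $1/n$. For discrete embeddings, the worst case is proportional to the number of distinct feature vectors, which can be exponential in $d$.

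## 1 INTRODUCTION

Conformal risk control (CRC; Angelopoulos et al., 2024) calibrates one threshold so that a monotone loss has expectation at most $\alpha$. For continuous losses it falls short of $\alpha$ by only $O(1/n)$. Gibbs et al. (2023) let the threshold vary in a $d$-dimensional linear class. For the miscoverage loss with continuous scores, their shortfall is at most $d/(n+1)$.

AA-CRC (Blot et al., 2025) combines general monotone losses with a linear class built from a learned embedding. Its guarantee is one-sided. The authors close by predicting that the two-sided bounds of Gibbs et al. carry over through an analysis of the jumps of the loss.

We show that AA-CRC is conservative for a reason unrelated to jumps. To protect against the unknown test label, it pushes the fit upward at the test point. When the loss curves are flat near level $\alpha$, only the nearest neighbors of that point may resist the push. The procedure then pays the finite-sample correction of a small neighborhood. We construct distributions on which this happens, and prove that they are the worst ones up to constants, at every smoothness level and for every ridge penalty.

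### 1.1 Problem statement

Let $(X_i,Y_i)$, $i\le N=n+1$, be exchangeable, with test point $N$, and fix $\alpha\in(0,1)$. For nested sets $\mathcal C_u$, write $L_i(u)=\ell(Y_i,\mathcal C_u(X_i))$. Except in Section 3.2, $L_i$ is continuous and nonincreasing, equals $1$ for $u\le-1$, and equals $0$ for $u\ge1$. Every such curve is a false negative rate: let the label be the distribution of the scores of the true pixels, and let $\mathcal C_u$ keep the scores below $u$.

The embedding is $\Phi_i=\Phi(X_i)=(1,z_i)$, where $z_i\in\mathbb R^p$, $|z_i|\le1$ and $p\ge1$. The function class is $\Lambda=\{\Phi^\top\theta:\theta\in\mathbb R^d\}$, with $d=p+1$. Put
$$I_j(u)=\int_0^u(\alpha-L_j(u'))\,du'.$$
We choose the sign that makes $I_j$ convex and recovers the pinball loss for miscoverage. The regularizer $\mathcal R\ge0$ is convex and differentiable.

The efficient form of AA-CRC (Blot et al., Section 2.3) uses the threshold $T_N$, where
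$$T_i=\Phi_i^\top\tilde\theta,\qquad \tilde\theta\in\arg\min_\theta\ \tilde J_i(\theta),\qquad \tilde J_i(\theta)=\sum_{j\ne i}I_j(\Phi_j^\top\theta)-(1-\alpha)\Phi_i^\top\theta+N\mathcal R(\theta).$$
Any minimizer may be used, and $T_i=\infty$ if there is none. The full form (their Section 2.2) fits with each putative test label and takes the supremum of the thresholds. Our theorems hold for both forms. For lower bounds on the full form, we assume that some possible label has loss $1$ on $(-\infty,1/2]$.

We study the unspent risk and the two-sided multiaccuracy error,
$$W=\alpha-\mathbb E[L_N(T_N)],\qquad \mathcal E=\big|\mathbb E[\Phi_N(\alpha-L_N(T_N))]\big|\ \ge\ |W|.$$

For $\beta>0$ and $k=\lceil\beta\rceil-1$, let $\mathcal P_\beta$ be the set of exchangeable laws such that, almost surely,
$$|L_i^{(k)}(u)-L_i^{(k)}(u')|\le H|u-u'|^{\beta-k}\quad\text{for all }u,u',$$
and such that $N^{-1}\sum_j\Phi_j\Phi_j^\top\succeq\sigma I$ with probability at least $1-1/N$. Here $H$ is a large enough constant and $\sigma$ a small enough one, given $\alpha,\beta,p$. By Hoeffding's inequality, the second condition holds for large $n$ if the data are i.i.d. and $\mathbb E[\Phi\Phi^\top]\succeq2\sigma I$. Constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha,\beta,p,H,\sigma$.

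Our results cover four cases.

1. With $m$ possible feature vectors, no regularizer and no smoothness bound, the worst-case $W$ is of order $\min\{1,m/n\}$, whatever the dimension.
2. Over $\mathcal P_\beta$ with no regularizer, it is of order $n^{-2\beta/(2\beta+p)}$.
3. With the best ridge penalty, the worst-case $\mathcal E$ is of order $n^{-(p+2)\beta/((p+2)\beta+p)}$.
4. With any convex regularizer, it is at least $c\,n^{-(p+3)\beta/((p+3)\beta+p)}$.

### Related work

The two-sided bounds quoted above are due to Angelopoulos et al. (2024) and Gibbs et al. (2023, Theorem 2). Aldirawi and Guo (2026) prove two-sided bounds for CRC on disjoint groups. They also find a persistent gap for unions of sets calibrated on overlapping label groups. That gap arises from taking unions, which AA-CRC does not do.

The closest quantitative result is the stability analysis of Angelopoulos (2026, Proposition 7), which builds on Bousquet and Elisseeff (2002). For Lipschitz losses, ridge weight $\gamma$ and no curvature assumption, that type of argument gives error $O(\gamma+1/(n\gamma))$. This is at best $n^{-1/2}$, and it says nothing at $\gamma=0$. For fixed $p$ we obtain the exact orders $n^{-(p+2)/(2p+2)}$ and $n^{-2/(p+2)}$, respectively.

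Our examples use the lifting of points to a sphere or paraboloid, familiar from Voronoi diagrams (Edelsbrunner and Seidel, 1986). Our upper bound adapts the polytope approximation of Dudley (1974) and Bronshtein and Ivanov (1975), in the coordinates of Minty (1962). It also compares trace with rank, in the spirit of Alon (2009). The exponent in case 2 coincides with that of squared error in nonparametric regression (Stone, 1982), although here $\beta$ measures smoothness in the threshold.

## 2 THEORY

### 2.1 Background

We first express the unspent risk as a response to perturbing the fit that sees all labels. Let
$$J(\theta)=\sum_{j=1}^N I_j(\Phi_j^\top\theta)+N\mathcal R(\theta).$$
When $\mathcal R=0$, we restrict $\theta$ to the span of the $\Phi_j$, which changes no threshold. Regularizers other than ridge will be used only with features that span $\mathbb R^d$. Since
$$I_j(u)\ge\min\{\alpha,1-\alpha\}\,|u|-1,\tag{1}$$
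the sublevel sets of $J$ are compact in all these cases.

Let $\hat\theta$ be the least-norm minimizer of $J$, and define
$$h_j(t)=L_j(\Phi_j^\top\hat\theta)-L_j(\Phi_j^\top\hat\theta+t),\qquad \delta_j=L_j(\Phi_j^\top\hat\theta)-L_j(T_j).$$
Each $h_j$ is nondecreasing, with $h_j(0)=0$. Put $D(\Delta)=J(\hat\theta+\Delta)-J(\hat\theta)$. Let $\Delta_i$ be the least-norm solution of $\nabla D(\Delta)=\Phi_i$, and let $t_i=\Phi_i^\top\Delta_i$. If there is no solution, set $t_i=\infty$.

**Lemma 1.**

(a) $0\le\delta_i\le h_i(t_i)$.

(b) If $t_i<\infty$, then $\sum_jh_j(\Phi_j^\top\Delta_i)\,\Phi_j^\top\Delta_i\le t_i$, and every term of the sum is nonnegative.

(c) For every vector $\phi$, $\ \sum_{j:\Phi_j=\phi}h_j(t_j)\le1$.

(d) $\mathbb E[\Phi_N(\alpha-L_N(T_N))]=\mathbb E[\Phi_N\delta_N]-\mathbb E[\nabla\mathcal R(\hat\theta)]$.

*Proof.* Convexity of $\mathcal R$ gives
$$(\nabla J(\theta')-\nabla J(\theta))^\top(\theta'-\theta)\ \ge\ \sum_j\big[L_j(\Phi_j^\top\theta)-L_j(\Phi_j^\top\theta')\big]\,\Phi_j^\top(\theta'-\theta),\tag{2}$$
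and every term on the right is nonnegative. This proves (b).

Suppose that $\nabla J(\theta)=s\Phi_i$ and $\nabla J(\theta')=s'\Phi_i$, with $s\le s'$. Then $L_i(\Phi_i^\top\theta')\le L_i(\Phi_i^\top\theta)$. Otherwise $\Phi_i^\top(\theta'-\theta)<0$, so the left side of (2) is nonpositive while the $i$th term on the right is positive.

The points $\hat\theta$ and $\hat\theta+\Delta_i$ have $s=0$ and $s=1$. A minimizer of $\tilde J_i$ has $s=1-L_i(T_i)\in[0,1]$. A fit with a putative label has $s\le1$, with $s=0$ for the true label. So (a) follows once we check that $\tilde J_i$ has a minimizer whenever $t_i<\infty$.

At $\hat\theta+\Delta_i$, the gradient of $\tilde J_i$ is $l\Phi_i$, where $l=L_i(\Phi_i^\top\hat\theta+t_i)$. If $l=0$, this point is a minimizer. If $l>0$, then $\Phi_i^\top\theta$ is bounded above on each sublevel set of $\tilde J_i$. So is $J(\theta)=\tilde J_i(\theta)+\int_0^{\Phi_i^\top\theta}(1-L_i)$, and hence those sets are compact.

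For (c), the indices in $S=\{j:\Phi_j=\phi\}$ share one value $t_j=t\ge0$. If $t<\infty$, the claim follows from (b). Suppose instead that $t=\infty$ and $\sum_Sh_j(\infty)>1$. Since $D(\Delta)\ge\sum_S\int_0^{\phi^\top\Delta}h_j$, both $\phi^\top\Delta$ and $D(\Delta)$ are bounded above on each sublevel set of $D(\Delta)-\phi^\top\Delta$. This function therefore has a minimizer, contradicting $t=\infty$.

Part (d) follows from $\nabla J(\hat\theta)=0$ and exchangeability. ∎

For $\mathcal R=0$, the lemma recovers the guarantee of Blot et al. and gives $0\le W\le\mathcal E\le\sqrt2\,W$.

Our examples will be analyzed through the first-order condition
$$\sum_{j\ne i}\big(\alpha-L_j(\Phi_j^\top\tilde\theta)\big)\Phi_j+N\nabla\mathcal R(\tilde\theta)=(1-\alpha)\Phi_i.\tag{3}$$
All their losses vanish on $[1/2,\infty)$. In the full form, the fit with the label assumed in Section 1.1 either satisfies (3) or has threshold at least $1/2$. The latter case gives zero loss, as does $T_i=\infty$. It therefore suffices to bound the test loss at solutions of (3).

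We use the following family of losses. Let $0<\kappa\le1/8$, and let $\psi$ be nondecreasing, equal to $0$ on $(-\infty,0]$ and to $\alpha$ on $[1/4,\infty)$. Set
$$L_j(u)=\alpha-\psi(u-\kappa|\Phi_j|)\qquad(u\ge-1/2),\tag{4}$$
with a smooth descent from $1$ to $\alpha$ on $[-1,-1/2]$. Thus $L_j=\alpha$ on the *plateau* $[-1/2,\kappa|\Phi_j|]$. In particular, the constant threshold $0$ has risk exactly $\alpha$ at every input. Write $v_j=\Phi_j/|\Phi_j|$, and note that $v_i^\top v_j\ge0$.

### 2.2 Main results

We begin with discrete embeddings.

**Theorem 1.** Let $\mathcal R=0$, and let $Z$ be any set of $m$ points in the unit ball. Every exchangeable law with $z_i\in Z$ satisfies $W\le m/(n+1)$. There is an i.i.d. law with $z_i$ uniform on $Z$ and infinitely differentiable losses such that, for every $n$,
$$W\ge\frac{\alpha(1-\alpha)m}{\alpha n+(1-\alpha)m}.$$

*Proof.* The upper bound follows from parts (a), (c) and (d) of Lemma 1 and exchangeability.

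For the lower bound, choose $\omega\in(0,1]$ such that $v^\top v'\le1-\omega$ for distinct points of $Z$. Use (4) with $\kappa=1/8$ and a smooth $\psi$ that equals $\alpha$ on $[\kappa\omega,\infty)$. Consider $\theta^\circ=\kappa(1+\omega)v_N$. At this parameter the test loss is zero, and every observation with $z_j\ne z_N$ is on its plateau.

Let $M$ be the number of calibration points with $z_j=z_N$, and let $g=\alpha-L_N(\Phi_N^\top\tilde\theta)$. Take the inner product of (3) with $\tilde\theta-\theta^\circ$. By monotonicity of $L_j$, each term with $z_j\ne z_N$ is nonnegative. Hence
$$(1-\alpha-Mg)\,\Phi_N^\top(\tilde\theta-\theta^\circ)\ge0.$$
If the second factor is nonnegative, then $g=\alpha$. Otherwise $Mg\ge1-\alpha$. Thus
$$g\ge\min\Big\{\alpha,\frac{1-\alpha}{M}\Big\}\ge\Big(\frac1\alpha+\frac M{1-\alpha}\Big)^{-1}.\tag{5}$$
Jensen's inequality and $\mathbb EM=n/m$ finish the proof. ∎

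As $n\to\infty$, the two bounds agree up to the factor $1-\alpha$. Letting $m\to\infty$ instead shows that the whole budget can go unspent with $p=1$. That limit requires increasingly steep losses, and our main theorem determines what happens when the steepness is bounded.

**Theorem 2.** Let $\mathcal R(\theta)=\gamma|\theta|^2/2$. For all large $n$, uniformly in $\gamma\in[0,1]$,
$$\sup_{\mathcal P_\beta}W\ \asymp\ \sup_{\mathcal P_\beta}\mathcal E\ \asymp\ \gamma+n^{-\frac{2\beta}{2\beta+p}}\,(1+n\gamma)^{-\frac{p\beta}{2\beta+p}}.\tag{6}$$
The lower bound is attained by i.i.d. laws. For $\gamma=0$, it is attained by one law that does not depend on $n$.

Balancing the two terms shows that the minimum of (6) over $\gamma$ is of order $n^{-(p+2)\beta/((p+2)\beta+p)}$.

*Proof of the lower bound.* Let $z$ be uniform on the unit ball. We give one law for each term.

*The first term.* Let $\gamma>0$, and give every observation the same smooth loss $L$, vanishing on $[-1/2,\infty)$. Write $\hat\theta=(a,b)$ and $l_j=L(a+b^\top z_j)$, and let $\bar z$ be the mean of the $z_j$. From $\nabla J(\hat\theta)=0$,
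$$\gamma a=\frac1N\sum_j(l_j-\alpha),\qquad \gamma\, b^\top(b-a\bar z)=\frac1N\sum_jl_j\,b^\top(z_j-\bar z)\le0.$$
The inequality holds because $l_j$ is a nonincreasing function of $b^\top z_j$. It implies $|b|\le|a|$. If $a>-1/4$, then every $l_j$ vanishes and $a=-\alpha/\gamma\le-\alpha$. So $a\le-\min\{\alpha,1/4\}$ in every case, and Lemma 1(a,d) gives $W\ge c\gamma$.

*The second term.* Put $G=N\gamma$, $c_0=(1-\alpha)^2/16$ and $\kappa=c_0/(1+G)$. The second term of (6) is of order $n^{-1}(n\kappa^\beta)^{p/(2\beta+p)}$. If $n\kappa^\beta<1$, then $G\ge1$ for large $n$, and the first term dominates. So assume $n\kappa^\beta\ge1$.

Use (4) with a fixed $\psi$ that is a positive multiple of $q_+^\beta$ near $q=0$ and is smooth elsewhere. The losses then satisfy the Hölder condition, and
$$\psi(q)\le Cq^\beta\quad(q\ge0),\qquad \psi(q)\ge cq^\beta\quad(0\le q\le1/4).\tag{7}$$
Let $\theta^\circ=\kappa v_N$. Then
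$$\Phi_j^\top\theta^\circ=\kappa|\Phi_j|\big(1-\tfrac12|v_j-v_N|^2\big)$$
lies on the plateau of every $j$. Define
$$g_j=\alpha-L_j(\Phi_j^\top\tilde\theta),\qquad a_j=\Phi_j^\top(\tilde\theta-\theta^\circ),\qquad q=a_N,$$
so that $g_ja_j\ge0$. The inner product of (3) with $\tilde\theta-\theta^\circ$ reads
$$\sum_{j\le n}g_ja_j+G|\tilde\theta-\theta^\circ|^2=\Big(1-\alpha-\frac{G\kappa}{|\Phi_N|}\Big)q.\tag{8}$$
The coefficient of $q$ lies in $(0,1)$. Hence $q\ge0$, and the test point leaves $\psi(q)$ unspent.

Suppose that $q\le s$, where $0<s\le\kappa$. By (8),
$$G|\tilde\theta|\le G\kappa+\sqrt{Gs}\le c_0+\sqrt{c_0}\le(1-\alpha)/2.$$
With $A=4/(1-\alpha)$, the first coordinate of (3) now gives $\sum_{j\le n}g_j\ge2/A$. By (8), the indices with $a_j>As$ contribute at most $1/A$ to this sum. So those with $g_j>0$ and $a_j\le As$ contribute at least $1/A$. Each of them satisfies
$$0<\Phi_j^\top\tilde\theta-\kappa|\Phi_j|\le As-\tfrac\kappa2|v_j-v_N|^2.$$
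Therefore $q\le s$ implies
$$\psi(As)\cdot\#\{j\le n:|v_j-v_N|^2\le2As/\kappa\}\ \ge\ 1/A.$$
The map $z\mapsto v$ is bi-Lipschitz on the unit ball. By Markov's inequality and (7), the last event has probability at most $Cns^\beta(s/\kappa)^{p/2}$.

Take $s=c(\kappa^{p/2}/n)^{2/(2\beta+p)}$ with $c$ small. The probability is then at most $1/2$, and $s\le\kappa$ because $n\kappa^\beta\ge1$. Thus $W\ge\psi(s)/2\ge cs^\beta$, as required. When $\gamma=0$, the law does not involve $n$. ∎

For the upper bound we must control $\sum_ih_i(t_i)$, in which each term comes from a different fit. The next lemma shows that a few fits can stand in for all those that move their threshold far.

**Lemma 2.** If every $\Delta_i$ exists and $|\Delta_i|\le B$, then for every $\eta>0$,
$$\sum_{j:t_j>\eta}h_j(t_j-\eta/2)\le C(1+B/\eta)^{p/2}.$$

*Proof.* Put
$$D_i=D(\Delta_i),\qquad f_i=t_i-D_i,\qquad e_{ij}=D_i+f_j-\Phi_j^\top\Delta_i.$$
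All three are nonnegative, since $D\ge0=D(0)$ and $f_j=\max_\Delta\{\Phi_j^\top\Delta-D(\Delta)\}$. Let $b_i$ consist of the last $p$ coordinates of $\Delta_i$. The intercepts cancel, so
$$b_i^\top(z_i-z_j)=(\Phi_i-\Phi_j)^\top\Delta_i=e_{ij}+f_i-f_j.$$
Introduce the weights $w_i=2-\eta/(f_i+\eta)\in[1,2]$. Then
$$(w_ib_i-w_jb_j)^\top(z_i-z_j)=w_ie_{ij}+w_je_{ji}+\frac{\eta(f_i-f_j)^2}{(f_i+\eta)(f_j+\eta)}.\tag{9}$$

The points $y_i=z_i+w_ib_i/B$ lie in the ball of radius $3$ in $\mathbb R^p$. The left side of (9) is at most $B|y_i-y_j|^2/4$. Partition the ball into at most $C(1+B/\eta)^{p/2}$ cells of diameter at most $\sqrt{2\eta/B}$. For $y_i,y_j$ in one cell, (9) is at most $\eta/2$. This gives
$$e_{ij}\le\eta/2,\qquad f_i+\eta\le2(f_j+\eta).$$

Fix a cell, and let $S$ be its set of indices with $t_j>\eta$. If $S$ is nonempty, choose $i\in S$ with the largest $D_i$. For $j\in S$, put $s_j=D_i+f_j\ge t_j>\eta$. Then
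$$\Phi_j^\top\Delta_i\ge s_j-\eta/2\ge\max\{t_j-\eta/2,\ s_j/2\},\qquad t_i=D_i+f_i\le3s_j.$$
In particular $\Phi_j^\top\Delta_i\ge t_i/6$. Lemma 1(b) now gives $\sum_{j\in S}h_j(t_j-\eta/2)\le6$. Sum over the cells. ∎

Smoothness enters through the following inequality. If $U\subseteq V$ are intervals with $|U|\ge\varepsilon|V|$, then
$$\operatorname{osc}_Vh_j\le C_\varepsilon\big(\operatorname{osc}_Uh_j+|V|^\beta\big),\tag{10}$$
where osc denotes supremum minus infimum. Indeed, on $V$ the function $h_j$ is within $H|V|^\beta$ of a Taylor polynomial of degree $k$. Interpolating that polynomial at $k+1$ equally spaced points of $U$ bounds its oscillation on $V$ by $C_\varepsilon$ times its oscillation on $U$. This lets us treat the fits that move their threshold only a little.

**Lemma 3.** Let $s>0$ and $S=\{j:s/2<t_j\le s\}$. Under the Hölder condition,
$$\sum_{j\in S}h_j(t_j)\le C(1+|S|s^\beta).$$

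*Proof.* Let $\varepsilon=1/(4d)$, $\mu_j=\min\{h_j(\varepsilon s),-h_j(-\varepsilon s)\}$ and $\mu=\sum_S\mu_j$. Applying (10) with $V=[-s,s]$ gives $h_j(t_j)\le C(\mu_j+s^\beta)$. It remains to bound $\mu$.

For every real $t$ we have $\mu_j|t|\le\mu_j\varepsilon s+h_j(t)t$. By Lemma 1(b), the matrix $(\mu_j\Phi_j^\top\Delta_i)_{i,j\in S}$ therefore has absolute row sums at most $s(\varepsilon\mu+1)$. The same bound holds for its spectral radius. Its rank is at most $d$ and its trace is at least $\mu s/2$. Hence $\mu/2\le d(\varepsilon\mu+1)$, which gives $\mu\le4d$. ∎

*Proof of the upper bound in Theorem 2.* Work on the event $N^{-1}\sum_j\Phi_j\Phi_j^\top\succeq\sigma I$. There $\sum_j|\Phi_j^\top\theta|\ge N\sigma|\theta|/\sqrt2$. By (1), for large $n$ both $J(\theta)$ and $J(\theta)-\Phi_i^\top\theta$ are at least $N(c|\theta|-1)$. Both vanish at $0$. So every $\Delta_i$ exists, and $|\hat\theta|,|\Delta_i|\le C$. Strong convexity also gives $N\gamma|\Delta_i|\le\sqrt2$. We may thus take $B=C/(1+N\gamma)$ in Lemma 2.

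Let $0<\eta\le1$, and split the indices into three ranges.

- If $t_j>\eta$, apply (10) to $V=[t_j-\eta,t_j]$ and its left half. This gives $h_j(t_j)\le Ch_j(t_j-\eta/2)+C\eta^\beta$, and Lemma 2 applies.
- If $t_j\le N^{-1/\min\{\beta,1\}}$, then $h_j(t_j)\le C/N$. For $\beta>1$ this uses that the losses are $C$-Lipschitz, which holds because they are constant outside $[-1,1]$.
- The remaining indices fall into $O(\log N)$ dyadic classes with $s\le\eta$, and Lemma 3 applies to each.

Together these give
$$\sum_jh_j(t_j)\le C\big[(B/\eta)^{p/2}+N\eta^\beta+\log N\big].$$
Choose $\eta=(B^{p/2}/N)^{2/(2\beta+p)}$. The excluded event has probability at most $1/N$, so Lemma 1(a) and exchangeability yield
$$\mathbb E\delta_N\le CN^{-\frac{2\beta}{2\beta+p}}B^{\frac{p\beta}{2\beta+p}}+\frac{C\log N}N.$$
The last term is of smaller order than the minimum of (6).

Finally, $|\nabla\mathcal R(\hat\theta)|\le C\gamma$ on our event, and the first-order condition gives $|\nabla\mathcal R(\hat\theta)|\le\sqrt2$ always. Lemma 1(d) completes the proof. ∎

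### 2.3 General regularizers

Since a ridge penalty improves the rate, one may hope that a better penalty restores $1/n$. It cannot. A regularizer with small bias must be nearly affine somewhere, and we can place an example there.

**Theorem 3.** For all large $n$ and every convex differentiable $\mathcal R\ge0$, which may depend on $n$,
$$\sup_{\mathcal P_\beta}\mathcal E\ \ge\ c\,n^{-\frac{(p+3)\beta}{(p+3)\beta+p}}.$$

*Proof.* Each law below is a uniformly random ordering of a fixed list of $N$ observations. The $z_j$ are spread as evenly as possible over a regular grid in $[-p^{-1/2},p^{-1/2}]^p$ that includes the corners. If the grid has $m\le N/4$ points, each receives between $N/(2m)$ and $2N/m$ observations. Also $\Sigma=N^{-1}\sum_j\Phi_j\Phi_j^\top\succeq I/(6p)$.

Our main grid has $m\asymp N^{p/((p+3)\beta+p)}$ points, with a constant chosen in Step 2, and spacing $r\asymp m^{-1/p}$. Suppose for a contradiction that $\mathcal E\le c_*m/N$ on all of $\mathcal P_\beta$, where $c_*\le1$ will be chosen last. Put $\varepsilon=2c_*m/N$.

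*Step 1: the regularizer has small gradient near the origin.* Use the grid consisting of the $2^p$ corners. Let $L^0$ be a smooth loss that equals $\alpha-u$ near $0$ and is constant on each side of $[-1/4,1/4]$. For $|\theta_1|\le1/8$, set $L_j(u)=L^0(u-\Phi_j^\top\theta_1)$. Lemma 1(a,c,d) gives, for large $n$,
$$|\nabla\mathcal R(\hat\theta)|\le\mathcal E+\sqrt2\,2^p/N\le\varepsilon.$$
With $\Delta=\hat\theta-\theta_1$, the first-order condition gives
$$\varepsilon|\Delta|\ge\frac1N\sum_j\big(\alpha-L^0(\Phi_j^\top\Delta)\big)\Phi_j^\top\Delta\ge c\min\{|\Delta|^2,|\Delta|\}.$$
Thus $|\Delta|\le C\varepsilon$.

Apply this with $\theta_1=\pm\mathbf e_l/8$, for each coordinate vector $\mathbf e_l$. We obtain $2d$ points with gradient at most $\varepsilon$. Their convex hull has diameter at most $1$ and contains a ball of fixed radius about $0$. On the hull, $\mathcal R$ attains its maximum at one of these points, so its oscillation is at most $\varepsilon$. By convexity, $|\nabla\mathcal R|\le C\varepsilon$ on a smaller fixed ball about $0$.

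*Step 2: the regularizer is nearly affine somewhere.* For small $s$, integrate
$$\sum_l\big[\mathcal R(\theta+s\mathbf e_l)+\mathcal R(\theta-s\mathbf e_l)-2\mathcal R(\theta)\big]$$
over a small fixed cube about $0$. Along each coordinate line the corresponding term telescopes, so the integral is at most $C\varepsilon s^2$. Hence the sum is at most $C\varepsilon s^2$ at some $\theta_0$ in the cube, and we may assume $|\theta_0|\le1/16$.

Subtracting from $\mathcal R$ its tangent plane at $\theta_0$ leaves a nonnegative convex function. It is at most $C\varepsilon s^2$ on the convex hull of the points $\theta_0\pm s\mathbf e_l$. Its gradient is therefore at most $C\varepsilon s$ within distance $s/(2\sqrt d)$ of $\theta_0$.

Take $\psi$ as in (7). Define $\kappa$ by $\kappa r^2=C_1(m/N)^{1/\beta}$, where $C_1$ is large enough that
$$N\psi(\kappa r^2)\ge4m.\tag{11}$$
Then $\kappa\to0$. Put $s=8\sqrt d\,\kappa$ and $\Gamma(\Delta)=N[\nabla\mathcal R(\theta_0+\Delta)-\nabla\mathcal R(\theta_0)]$. For $|\Delta|\le4\kappa$ we have $|\Gamma(\Delta)|\le Cm\kappa$. Moreover,
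$$m\kappa/r\asymp m^{1+1/\beta+3/p}N^{-1/\beta}.$$
So, given any small constant $c_1>0$, we can choose the constant in $m$ such that
$$|\Gamma(\Delta)|\le c_1r\qquad\text{whenever }|\Delta|\le4\kappa.\tag{12}$$

*Step 3: the example.* On the main grid, let $\alpha_j=\alpha+\Phi_j^\top\Sigma^{-1}\nabla\mathcal R(\theta_0)=\alpha+O(\varepsilon)$. Define
$$L_j(u)=\alpha_j-\frac{\alpha_j}{\alpha}\,\psi\big(u-\Phi_j^\top\theta_0-\kappa|z_j|^2\big)\qquad(u\ge-1/2),$$
with a smooth descent from $1$ on $[-1,-1/2]$. Then $\nabla J(\theta_0)=0$. By (2), all minimizers of $J$ give the same losses, so $\delta_i=\alpha_i-L_i(T_i)$.

We claim that $\delta_i\ge cm/N$ whenever $z_i$ is an interior grid point, with $c$ independent of $c_*$. Write $\tilde\theta=\theta_0+\Delta$ and $g_j=\alpha_j-L_j(\Phi_j^\top\tilde\theta)$. Condition (3) becomes
$$\sum_{j\ne i}g_j\Phi_j+\Gamma(\Delta)=(1-\alpha_i)\Phi_i.\tag{13}$$
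Let $\Delta^\circ=\kappa(-|z_i|^2,2z_i)$, which describes the tangent plane of $\kappa|z|^2$ at $z_i$. Write
$$a_j=\Phi_j^\top(\Delta-\Delta^\circ)=q+b^\top(z_j-z_i),$$
where $b$ consists of the last $p$ coordinates of $\Delta-\Delta^\circ$. The argument of $\psi$ for observation $j$ is $a_j-\kappa|z_j-z_i|^2$. Every observation is on its plateau at $\theta_0+\Delta^\circ$, so $g_ja_j\ge0$.

If $q\ge c_1\kappa r^2$, the claim follows from (7). Suppose $q<c_1\kappa r^2$. Multiply (13) by $\Delta-\Delta^\circ$. Using monotonicity of $\Gamma$ and (12) at $\Delta^\circ$, we get
$$0\le\sum_{j\ne i}g_ja_j\le(1-\alpha_i)q+c_1r(|q|+2|b|).$$
For large $n$, it follows that
$$q\ge-Cc_1r|b|,\qquad \sum_{j\ne i}g_ja_j\le2c_1(\kappa r^2+r|b|).\tag{14}$$

For small $c_1$, some grid neighbor of $z_i$ therefore has $a_j\ge r|b|/(2\sqrt p)$. If $|b|>4\sqrt p\,\kappa r$, the argument of $\psi$ at that neighbor is at least $\kappa r^2$. By (11), the $g_j$ there sum to at least $1$. Then (14) gives $1/(2\sqrt p)\le4c_1$, which is false for small $c_1$. Hence $|b|\le4\sqrt p\,\kappa r$.

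Consequently $|\Delta|\le4\kappa$ for large $n$. By (12) and the first coordinate of (13), $\sum_{j\ne i}g_j\ge(1-\alpha)/2$. Any observation with $z_j\ne z_i$ and $g_j>0$ has $a_j>\kappa r^2$. By (14), such observations contribute at most $Cc_1\le(1-\alpha)/4$ to that sum. The observations at $z_i$ thus contribute at least $(1-\alpha)/4$. There are at most $2N/m$ of them, and each has $g_j=g_i$. This proves the claim.

For large $n$, at least half of the observations are at interior grid points. The others have $\delta_i\ge0$. Therefore
$$\mathcal E\ge W\ge cm/N-C\varepsilon=(c-2Cc_*)\,m/N,$$
which exceeds $c_*m/N$ for small $c_*$. This is the desired contradiction. ∎

The exponent in Theorem 3 differs from that of the best ridge penalty by $O(1/p)$. Both tend to $\beta/(\beta+1)$ as $p$ grows.

## 3 RESULTS

We now apply the constructions to the embeddings and the loss used by Blot et al. All numbers are computed from the formulas.

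### 3.1 Forest and neural embeddings

When $|z|=1$, the loss (4) is the same curve for every observation. No special relation between features and labels is needed.

This covers the leaf indicators of any forest, divided by the square root of the number of trees. By (5), AA-CRC then leaves at least $\min\{\alpha,(1-\alpha)/M\}$ unspent, where $M$ counts the calibration points that share the test point's leaf in *every* tree.

For example, take 30 stumps on independent fair bits, so that $\dim\Lambda=31$ and $m=2^{30}$. With $\alpha=0.1$ and $n=10^6$, a bound of the form $\dim\Lambda/(n+1)$ would put the risk above $0.0999$. In Theorem 1 it is below $1.1\times10^{-5}$. This example needs a nonbinary loss; for miscoverage, the bound of Gibbs et al. applies.

Normalized neural embeddings admit the same construction. The unit sphere in $\mathbb R^p$ contains exponentially many points with pairwise inner products at most $1/2$, and for these we may take $\omega=1/4$. One smooth loss curve, independent of $p$, then forces $n$ to be exponential in $p$ before half of the budget is used.

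### 3.2 Semantic segmentation

With finitely many pixels the loss is a step function, and the cost is visible in the mask. Let $\alpha=1/K$ for an integer $K\ge2$, let $z$ be uniform on $[-1,1]$, and put $\tau=z^2/4$. Each image has $K$ true pixels, of which $K-1$ have score $\tau-1$. The last true pixel and all background pixels have score $\tau$. The mask $\mathcal C_u$ keeps the scores at most $u$, and the loss is the false negative rate. Almost surely, no two loss curves jump at the same threshold.

For $n\ge K-1$, ordinary CRC selects the $(K-1)$st smallest calibration value of $\tau$. Its risk is $\alpha-(1-\alpha)/(n+1)$. With probability $1-(K-1)/(n+1)$, its mask contains no false positive.

Unregularized efficient AA-CRC with $\Phi=(1,z)$ returns **the entire image, almost surely, for every $n$**. This is immediate if $T_N=\infty$. Otherwise there are subgradients $g_j\in\partial I_j(\Phi_j^\top\tilde\theta)$ with $\sum_{j\le n}g_j\Phi_j=(1-\alpha)\Phi_N$. Let $\theta^\circ$ describe the tangent line of $z^2/4$ at $z_N$. Almost surely, $\Phi_j^\top\theta^\circ\in(\tau_j-1,\tau_j)$ for all $j\le n$, and $I_j'$ vanishes on this interval. By monotonicity of subgradients,
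$$(1-\alpha)(T_N-\tau_N)=\sum_{j\le n}g_j\,\Phi_j^\top(\tilde\theta-\theta^\circ)>0.$$
The inequality is strict because some $g_j$ is positive. The threshold thus exceeds every score in the image.

## 4 CONCLUSION AND FUTURE WORK

The one-sided guarantee of AA-CRC has no two-sided counterpart of order $d/n$. Its worst-case unspent risk is governed by the number of distinct feature vectors for discrete embeddings, and by the rate (6) for smooth losses.

Our lower bounds concern AA-CRC and its convex regularizations, and they do not rule out better rates for other calibration methods. Theorem 3 uses exchangeable data that are not independent, and it leaves a gap between $p+2$ and $p+3$ for the best regularizer. In our i.i.d. examples, the input determines the loss curve and some function in $\Lambda$ attains loss $\alpha$ on every input. This is the regime that the embedding of Blot et al. is trained to approach. We have not determined how the rates change as label noise is added.
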